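# Polling Order Design for Large-scale Systems under Round-Robin Communication Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the order in which each sub-controller polls its neighbors matters for a linear large-scale system under Round-Robin communication protocol. A schedule is measured by the worst-case norm $\kappa$ of its sampling error, relative to the length of a round and the spectral norm of the neighbor gains. No schedule has $\kappa<2/\pi$. Every graph of maximum degree $d$ has a gain-independent schedule with $\kappa=2/\pi+o(1)$ as $d\to\infty$, provided that nodes of lower degree may leave slots idle. On every $d$-regular graph with $d$ large, another order has $\kappa=\Theta(\sqrt d)$, and it destabilizes a suitable closed loop at a sampling period smaller by a factor of order $\sqrt d$. On bipartite regular graphs, the same gap occurs for a suitable plant and a prescribed $\mathcal L_2$-gain, even if all causal sub-controllers are allowed. Two numerical examples illustrate the results.

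## I. Introduction

A large-scale system is usually run by many sub-controllers, each of which measures its own subsystem and receives information from its neighbors. When bandwidth is scarce, a sub-controller cannot listen to all neighbors at once. Ugrinovskii and Fridman [2] proposed, for distributed observers, that every node poll one neighbor per sampling instant in a cyclic order. Yu and Xiong [1] applied this Round-Robin communication protocol to distributed $\mathcal L_2$-gain control and obtained linear matrix inequalities (LMIs) for the gains.

The protocol has a parameter that neither paper varies, namely the order of each neighbor list. The lists are taken as given in [1] and are sorted by index in [2]. Reordering them costs no bandwidth, and it changes neither the refresh period of a link nor the average age of its data. It is natural to ask how much the order can matter, and whether one order is good for all gains.

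Earlier work follows two main approaches. The first gives sufficient conditions for stability, based on hybrid models [3], [4], Wirtinger's inequality [1], [2], [5], or input-output bounds for a sampled link [6], [7]. The protocol then enters through constants that are the same for all cyclic orders. The second optimizes a communication sequence for a given plant [8], [9], without determining how the effect of the order grows with the network.

The closest results come from numerical analysis. The order of the equations in Gauss–Seidel iteration can cost a logarithmic factor [10], which a permutation depending on the matrix removes [11]. Here every node has its own permutation, so the loss can be much larger, and we seek a remedy that does not depend on the matrix.

This paper attaches a constant $\kappa$ to each schedule and shows that it is the best constant in a small-gain estimate (Theorem 1). Treating the links separately gives $\kappa\le\frac2\pi\sqrt d$, where $d$ is the maximum degree. The main results are as follows.

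- Every graph has a schedule with $\kappa=2/\pi+o(1)$, which is asymptotically optimal (Theorem 2). On regular graphs it is an instance of the protocol in [1]. On other graphs, nodes of lower degree leave some slots idle.
- Without idle slots, every graph has an order with $\kappa=O(\log d)$. Sorting by index costs $\Theta(\log N)$ in the worst case, where $N$ is the number of subsystems (Theorem 3).
- Every regular graph of large degree has an order with $\kappa=\Theta(\sqrt d)$, and for a suitable closed loop this loss causes instability (Theorem 4). On bipartite regular graphs, there are plants for which no redesign of the sub-controllers removes the loss (Theorem 5).

**Notation:** The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, the $\mathcal L_2$ norm of a signal, or the induced norm of an operator, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. The matrix with blocks $M_{ij}$ is $[M_{ij}]$. We write $\{t\}$ for the fractional part of $t$, $1[\cdot]$ for an indicator, and $\mathrm i$ for the imaginary unit.

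## II. Problem Formulation

As in [1], subsystem $i\in\mathbb N:=\{1,\dots,N\}$ is given by
$$
\dot x_i=A_{ii}x_i+\sum_{j\in\mathbb N_i}A_{ij}x_j+B_iu_i+E_iw_i,\qquad z_i=C_ix_i+F_iw_i. \tag{1}
$$
Here $\mathbb N_i$ is the neighbor set of $i$ in a simple undirected graph, $d_i\ge1$ is its cardinality, and $d=\max_id_i\ge2$. The sampling instants are $t_k=k\Delta$, and $\tau=d\Delta$ is the length of a round.

A *schedule* consists of integers $\ell_i$ with $d_i\le\ell_i\le d$ and, for each $i$, distinct slots $p_{ij}\in\{0,\dots,\ell_i-1\}$, $j\in\mathbb N_i$. Sub-controller $i$ polls neighbor $j$ at the instants $t_k$ with $k\equiv p_{ij}\pmod{\ell_i}$.

A schedule with $\ell_i=d_i$ for all $i$ is called an *order*. These are the protocols of [1]. A schedule with $\ell_i=d$ for all $i$ is called *padded*. It has idle slots at nodes of lower degree and uses no additional bandwidth. On a regular graph the two notions coincide.

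Let $\theta_{ij}(t)$ be the time since $i$ last polled $j$, extended periodically to $t\in\mathbb R$. The controller of [1] is
$$
u_i(t)=K_{ii}x_i(t)+\sum_{j\in\mathbb N_i}K_{ij}x_j(t-\theta_{ij}(t)). \tag{2}
$$
The values stored before the first polls are part of the initial condition. Put $M_{ij}=B_iK_{ij}$ for $j\in\mathbb N_i$ and $M_{ij}=0$ otherwise. Define the causal operator $\mathcal E_M$ on $\mathcal L_2(\mathbb R)$ by
$$
(\mathcal E_Mv)_i(t)=\sum_{j\in\mathbb N_i}M_{ij}\int_{t-\theta_{ij}(t)}^tv_j(s)\,ds. \tag{3}
$$
Under zero initial conditions, the closed-loop system is
$$
\dot x=A_cx+Ew-\mathcal E_M\dot x,\qquad z=Cx+Fw, \tag{4}
$$
where $A_c=[A_{ij}]+\operatorname{diag}(B_iK_{ii})+M$ is the state matrix under continuous communication, and $C,E,F$ are block diagonal.

The *polling constant* of a schedule is
$$
\kappa=\sup_{M\ne0}\frac{\|\mathcal E_M\|}{\tau\|M\|}. \tag{5}
$$
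The supremum is over all block matrices supported on the edges, with arbitrary block sizes. Rescaling time shows that $\kappa$ does not depend on $\Delta$. Our objectives are:

1. to determine how small and how large $\kappa$ can be;
2. to determine whether the difference affects stability and the attainable $\mathcal L_2$-gain.

Three known results will be used.

**Lemma 1** (Wirtinger's inequality [5], [6])**.** Let $\theta(t)$ be the time since the last point of a grid with spacing $\tau_0$. The operator $v\mapsto\int_{t-\theta(t)}^tv(s)\,ds$ has norm $2\tau_0/\pi$ on $\mathcal L_2(\mathbb R)$.

**Lemma 2** (Bernstein's inequality and the local lemma [12], [13])**.**

(i) Let $X$ be a sum of independent indicators with $\mathbb EX\le\mu$, and let $0<t\le3\mu$. Then $\mathbb P(|X-\mathbb EX|>t)\le2e^{-t^2/(4\mu)}$.

(ii) Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of them occurs.

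**Lemma 3** ([14, Theorem 1.4])**.** Let $v_1,\dots,v_n$ be independent, finitely supported random vectors with $\sum_k\mathbb E\,v_kv_k^\top=I$ and $\mathbb E|v_k|^2\le\varepsilon$. With positive probability, $\|\sum_kv_kv_k^\top\|\le(1+\sqrt\varepsilon)^2$.

## III. Polling Order Design

This section first relates $\kappa$ to the closed loop, then constructs good schedules, and finally shows what a bad order can do.

**Theorem 1.** Let $A_c$ be Hurwitz and $\Phi(s)=(sI-A_c)^{-1}$. Put
$$
\gamma_0=\|C\Phi E+F\|_\infty,\quad \gamma_1=\|s\Phi\|_\infty,\quad \gamma_2=\|C\Phi\|_\infty\|s\Phi E\|_\infty,\quad \rho=\kappa\tau\|M\|.
$$
If $\gamma_1\rho<1$, then the closed loop (1)–(2) is exponentially stable, with $\mathcal L_2$-gain at most
$$
\gamma_0+\frac{\gamma_2\rho}{1-\gamma_1\rho}. \tag{6}
$$
For every schedule and every $\Delta$, this statement fails for some plant and gains if $\kappa$ is replaced by a smaller positive number.

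*Proof.* Let $v=\dot x$ for $t\ge0$ and $v=0$ for $t<0$. Arbitrary initial data add to (4) a bounded forcing term supported in $[0,\tau]$. Hence
$$
v=v_0+s\Phi\,(Ew-\mathcal E_Mv),
$$
where $v_0\in\mathcal L_2$ vanishes for zero initial data. Taking norms on $[0,T]$, using causality, and letting $T\to\infty$ gives
$$
(1-\gamma_1\rho)\|v\|\le\|v_0\|+\|s\Phi E\|_\infty\|w\|.
$$
Since $A_c$ is Hurwitz, both $x$ and $\dot x$ lie in $\mathcal L_2$, so $x(t)\to0$. For $w=0$, the states and stored values form a finite-dimensional periodic linear system, and the convergence is therefore exponential. Under zero initial conditions, $z=(C\Phi E+F)w-C\Phi\,\mathcal E_Mv$, which gives (6).

Now let $0<\kappa'<\kappa$. Choose $H$ with $\|\mathcal E_H\|>\rho':=\kappa'\tau\|H\|$, and scale it down until $\rho'<1$ and $\|\mathcal E_H\|>\rho'/(1-\rho')$. For $\epsilon>0$, consider
$$
\dot\xi_i=-\epsilon\xi_i+w_i,\qquad \dot\chi_i=u_i-\sum_jH_{ij}\xi_j,\qquad z_i=\chi_i/\epsilon,
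$$
with $u_i=-\chi_i/\epsilon+\sum_jH_{ij}\xi_j(t-\theta_{ij}(t))$. Here $\|M\|=\|H\|$, $\gamma_0=0$ and $\gamma_1=\gamma_2=1$. Moreover,
$$
z=-\frac1{1+\epsilon s}\,\mathcal E_H\,\frac s{s+\epsilon}\,w.
$$
Both filters tend strongly to the identity as $\epsilon\to0$. By periodicity, $\mathcal E_H$ has the same norm on $\mathcal L_2[0,\infty)$ as on $\mathcal L_2(\mathbb R)$. Thus the gain exceeds $\rho'/(1-\rho')$ for small $\epsilon$. ∎

**Proposition 1.** Every schedule satisfies $\frac2\pi\le\kappa\le\frac2\pi\sqrt d$. If $M$ vanishes outside the block rows with $\ell_i=d$, then
$$
\|\mathcal E_M\|\ge\frac\tau{2\pi}\left\|\big[M_{ij}e^{-2\pi\mathrm ip_{ij}/d}\big]\right\|. \tag{7}
$$

*Proof.* For the lower bound on $\kappa$, apply Lemma 1 to a single link into a node of degree $d$. For the upper bound, Lemma 1 and the Cauchy–Schwarz inequality give
$$
\|\mathcal E_Mv\|^2\le d\Big(\frac{2\tau}\pi\Big)^2\sum_j\sum_i\|M_{ij}v_j\|^2\le d\Big(\frac{2\tau}\pi\Big)^2\|M\|^2\|v\|^2.
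$$

For (7), note that a real operator has the same norm on complex inputs. Let the input equal a constant complex vector $v$ on $[-\tau,n\tau]$ and zero elsewhere. On $[0,n\tau]$ the output is the $\tau$-periodic function $[M_{ij}\theta_{ij}(t)]v$. The first Fourier coefficient of $\theta_{ij}$ is $\frac{\mathrm i\tau}{2\pi}e^{-2\pi\mathrm ip_{ij}/d}$. Apply Bessel's inequality and let $n\to\infty$. ∎

To construct a good schedule, set $\tau=1$ and temporarily allow polls at arbitrary times. For real *phases* $\phi=(\phi_{ij})$, let $\mathcal E^\phi$ be the operator (3) with $\theta_{ij}(t)=\{t-\phi_{ij}\}$. A padded schedule has $\phi_{ij}\equiv p_{ij}/d \pmod 1$.

**Proposition 2.** Let $\|M\|\le1$.

(i) If $\phi_{ij}=b_j$, then $\|\mathcal E^\phi\|\le2/\pi$. If $\phi_{ij}=a_i+b_j$, then $\|\mathcal E^\phi\|\le\frac12+\frac1{\sqrt3}$.

(ii) Let $c:\mathbb N\to\{0,\dots,q-1\}$, $\phi_{ij}=b_j+a_{i,c(j)}$ and $\psi_{ij}=b_j+a'_{i,c(j)}$, where $|a_{i,k}-a'_{i,k}|\le\delta$ for all $i,k$. Then $\|\mathcal E^\phi-\mathcal E^\psi\|\le3\sqrt{q\delta}$.

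(iii) Let $|\phi_{ij}-\psi_{ij}|\le\varepsilon<1$, and let $I_{ij}\subset\mathbb R/\mathbb Z$ be the image of the interval between $\phi_{ij}$ and $\psi_{ij}$. Suppose that each point lies in at most $m$ arcs $I_{ij}$ with a given $i$, and in at most $m$ with a given $j$. Then $\|\mathcal E^\phi-\mathcal E^\psi\|\le2\sqrt{m\varepsilon}$.

*Proof.* Let $\sigma(t)=\{t\}-\frac12$. Its Fourier coefficients are $\hat\sigma(0)=0$ and $\hat\sigma(n)=\mathrm i/(2\pi n)$ for $n\neq0$. Put $\Sigma^\phi(t)=[M_{ij}\sigma(t-\phi_{ij})]$. For $0<t-s<1$, the number
$$
1-(t-s)+\sigma(t-\phi_{ij})-\sigma(s-\phi_{ij})
$$
equals $0$ if the link is polled in $(s,t]$ and equals $1$ otherwise. Therefore
$$
(\mathcal E^\phi v)(t)=\int_{t-1}^t\big[(1-t+s)M+\Sigma^\phi(t)-\Sigma^\phi(s)\big]v(s)\,ds. \tag{8}
$$

For a $1$-periodic matrix function $D$, define
$$
\|D\|_*^2=\max\Big\{\Big\|\int_0^1D^\top D\,dt\Big\|,\ \Big\|\int_0^1DD^\top dt\Big\|\Big\}.
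$$
By the Cauchy–Schwarz inequality and Fubini's theorem,
$$
\int_{\mathbb R}\Big|\int_{t-1}^tD(t)v(s)\,ds\Big|^2dt\le\int_{\mathbb R}\int_s^{s+1}|D(t)v(s)|^2\,dt\,ds\le\|D\|_*^2\|v\|^2.
$$
The same computation applies to the adjoint of $v\mapsto\int_{t-1}^tD(s)v(s)\,ds$. Thus (8) gives
$$
\|\mathcal E^\phi\|\le\tfrac12+2\|\Sigma^\phi\|_*,\qquad \|\mathcal E^\phi-\mathcal E^\psi\|\le2\|\Sigma^\phi-\Sigma^\psi\|_*. \tag{9}
$$
Parseval's identity also gives $\|D\|_*^2\le\sum_n\|\hat D(n)\|^2$.

(i) If $\phi_{ij}=b_j$, then $\mathcal E^\phi$ is $M$ times a block-diagonal operator whose blocks are covered by Lemma 1. If $\phi_{ij}=a_i+b_j$, then $\hat\Sigma^\phi(n)$ is $\hat\sigma(n)M$ multiplied on both sides by unitary matrices. Hence $\|\Sigma^\phi\|_*^2\le\sum_n|\hat\sigma(n)|^2=1/12$, and (9) applies.

(ii) Let $D=\Sigma^\phi-\Sigma^\psi$, and let $P_k$ be the projection onto the blocks with $c(j)=k$. Then
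$$
\hat D(n)=\hat\sigma(n)\sum_{k=0}^{q-1}\Lambda_{n,k}MP_k\operatorname{diag}_j(e^{-2\pi\mathrm inb_j}I),
$$
where $\Lambda_{n,k}=\operatorname{diag}_i\big((e^{-2\pi\mathrm ina_{i,k}}-e^{-2\pi\mathrm ina'_{i,k}})I\big)$. Since $\sum_k|P_kv|\le\sqrt q\,|v|$, we get $\|\hat D(n)\|\le\sqrt q\min\{\delta,1/(\pi|n|)\}$. Hence
$$
\|D\|_*^2\le2q\int_0^\infty\min\{\delta,1/(\pi y)\}^2\,dy=\frac{4q\delta}\pi,
$$
and (9) gives the claim.

(iii) The function $\sigma(t-\phi_{ij})-\sigma(t-\psi_{ij})$ equals, up to sign and almost everywhere, the indicator of $I_{ij}$ minus its mean. So $\Sigma^\phi-\Sigma^\psi$ is $D(t):=[\pm M_{ij}1[t\in I_{ij}]]$ minus its mean. Subtracting the mean does not increase $\|\cdot\|_*$. For a fixed vector $v$,
$$
\int_0^1|D(t)v|^2dt\le m\int_0^1\sum_{i,j}1[t\in I_{ij}]\,|M_{ij}v_j|^2dt\le m\varepsilon|v|^2.
$$
The same holds for $D^\top$, and (9) completes the proof. ∎

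The phases $\phi_{ij}=b_j$ are ideal, but they need not place the neighbors of a node in distinct slots. The next theorem reaches a valid schedule from them in three small steps.

**Theorem 2.** There is an absolute constant $C_0$ such that every graph of maximum degree $d\ge2$ has a padded schedule with
$$
\frac2\pi\le\kappa\le\frac2\pi+C_0\,d^{-1/12}\sqrt{\ln d}. \tag{10}
$$
If the graph is regular, this schedule is an order.

*Proof.* By Proposition 1, after enlarging $C_0$ we may assume that $d$ exceeds any fixed constant. Set $\tau=1$, $L=\sqrt{\ln d}$ and
$$
q=\lceil d^{1/3}\rceil,\quad \eta=d^{-1/6},\quad \delta=6Ld^{-1/2},\quad \varepsilon=12Ld^{-2/3},\quad m=6\varepsilon d/\eta=72L\sqrt d.
$$

**Step 1: a random schedule.** Each node $i$ draws a label $b_i$ uniformly from $[0,1)$, an offset $a_i$ uniformly from $[0,\eta]$, and $d-d_i$ dummy labels uniformly from $[0,1)$. All draws are independent, and the labels are almost surely distinct. The list of node $i$ consists of its dummy labels and the labels $b_j$, $j\in\mathbb N_i$.

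Let $f_i(y)$ be the fraction of this list that is smaller than $y$. Put $g_i(y)=f_i(y)-y$ and $c(j)=\lfloor qb_j\rfloor$, and define
$$
\phi_{ij}=f_i(b_j)+\lfloor da_i\rfloor/d,\qquad \psi_{ij}=b_j+a_i+g_i(c(j)/q).
$$
For fixed $i$, the $\phi_{ij}$ are distinct multiples of $1/d$ modulo $1$. They define a padded schedule, in which each node sorts its list and then rotates it.

**Step 2: a good outcome.** Consider the following conditions at node $i$.

- (a) $|g_i(k/q)|\le\delta$ for $0\le k<q$.
- (b) $|g_i(k/q+l/(qd))-g_i(k/q)|\le\varepsilon/2$ for $0\le k<q$ and $1\le l\le d$.
- (c) For $0\le k<\lceil1/\varepsilon\rceil$, the arc $[k\varepsilon,(k+3)\varepsilon]$ of $\mathbb R/\mathbb Z$ contains at most $m$ of the points $\psi_{ji}$, $j\in\mathbb N_i$.

Each single inequality fails with probability at most $2d^{-9}$, by Lemma 2(i). For (a), take $(\mu,t)=(d,6L\sqrt d)$. For (b), take $(\mu,t)=(d^{2/3},6Ld^{1/3})$. For (c), condition on all labels. The points $\psi_{ji}$ are then independent, with densities at most $1/\eta$, because they contain different offsets $a_j$. The expected count is at most $3\varepsilon d/\eta=m/2$, so we may take $\mu=t=m/2$.

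There are at most $d^2$ inequalities at node $i$, so the event that one of them fails has probability at most $2d^{-7}$. This event depends only on draws made within distance two of $i$. It is therefore mutually independent of the events at all nodes at distance greater than four. Since $2e\,d^{-7}(d+1)^4\le1$, Lemma 2(ii) gives an outcome in which (a)–(c) hold at every node. Fix this outcome.

**Step 3: the estimate.** Condition (b) and the monotonicity of $f_i$ give $|g_i(b_j)-g_i(c(j)/q)|\le\varepsilon/2+1/d$. Hence
$$
|\phi_{ij}-\psi_{ij}|\le\varepsilon/2+2/d\le\varepsilon.
$$
If the arc $I_{ij}$ contains a point $t$, both of its endpoints lie within $\varepsilon$ of $t$. For fixed $i$, this happens for at most $2\varepsilon d+1\le m$ indices $j$, because the slots are distinct. For fixed $j$, it happens for at most $m$ indices $i$, by (c) at node $j$.

Now pass through the phases
$$
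b_j\ \longrightarrow\ b_j+a_i\ \longrightarrow\ \psi_{ij}\ \longrightarrow\ \phi_{ij}.
$$
Proposition 2(i) bounds the initial operator. Part (ii) with one class bounds the first change, part (ii) with condition (a) bounds the second, and part (iii) bounds the third. For every $M$ with $\|M\|\le1$,
$$
\|\mathcal E^\phi\|\le\frac2\pi+3\sqrt\eta+3\sqrt{q\delta}+2\sqrt{m\varepsilon}.
$$
Each of the last three terms is $O(Ld^{-1/12})$, which proves (10). ∎

**Remark 1.** The schedule depends only on the graph, and (10) does not involve $N$. The limit $2/\pi$ cannot be improved by abandoning cyclic polling. Any polling sequence fixed in advance, with at most one poll per node and instant, leaves some link into a node of degree $d$ unpolled on $(0,\tau)$. The input $\cos(\pi t/(2\tau))$ on that interval shows that the ratio in (5) is at least $2/\pi$.

The next result allows no idle slots. Its proof adapts the classical estimates for triangular truncation [15], [10].

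**Theorem 3.**

(i) Let $c:\mathbb N\to\{0,\dots,2^r-1\}$ be injective on every $\mathbb N_i$. The order in which each node polls its neighbors by increasing $c$ has $\kappa\le2r+1$. In particular, sorting by index gives $\kappa\le2\lceil\log_2N\rceil+1$, and every graph has an order with $\kappa\le4\log_2d+3$.

(ii) For every $n\ge2$, there is a numbered graph with $N=n^2+2n$ and $d=2n$ on which sorting by index gives $\kappa\ge(\ln n-1)/\pi^2$.

*Proof.* (i) Write
$$
(\mathcal E_Mv)(t)=\int_0^\tau M^{t,\lambda}v(t-\lambda)\,d\lambda,\qquad M^{t,\lambda}=\big[M_{ij}1[\theta_{ij}(t)>\lambda]\big].
$$
The neighbors of $i$ whose data are older than $\lambda$ form a cyclic interval of its list. Hence, for $j\in\mathbb N_i$,
$$
1[\theta_{ij}(t)>\lambda]=\iota_i+1[c(j)<k_i]-1[c(j)<k_i']
$$
with some $\iota_i\in\{0,1\}$ and $k_i,k_i'\in\{0,\dots,2^r-1\}$.

Split the pattern $1[c(j)<k_i]$ according to the first binary digit in which $c(j)$ and $k_i$ differ. Each of the $r$ parts is a union of rectangles, one for each common prefix, with disjoint row sets and disjoint column sets. Restricting $M$ to such a union does not increase its norm. Thus $\|M^{t,\lambda}\|\le(2r+1)\|M\|$, and Minkowski's inequality gives $\kappa\le2r+1$.

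For the index order, take $c(j)=j-1$. For the last claim, each node shares a neighbor set with at most $d(d-1)$ other nodes. Greedy coloring therefore gives a suitable $c$ with at most $d^2$ values.

(ii) Join each of $n$ receivers to each of $n$ sources, and attach $n$ leaves to every receiver. Number the nodes in the sequence source 1, leaves of receiver 1, source 2, leaves of receiver 2, and so on, with the receivers last. Receiver $k$ then polls source $l$ in slot $l-1$ if $l\le k$, and in slot $l-1+n$ if $l>k$.

On these links take $M_{kl}=1/(\pi(k-l))$ for $k\ne l$, and let all other entries vanish. Hilbert's inequality gives $\|M\|\le1$. The matrix in (7) has entries $|M_{kl}|e^{-2\pi\mathrm i(l-1)/d}$, so its norm is at least
$$
\frac1n\sum_{k,l}|M_{kl}|=\frac2{\pi n}\sum_{k=1}^{n-1}\frac{n-k}k\ge\frac2\pi(\ln n-1).
$$
Inequality (7) completes the proof. ∎

We turn to bad orders. Changing signs can multiply the norm of a matrix with $d$ entries per row and column by a factor of order $\sqrt d$, as is familiar from Schur multipliers [16] and graph signings [17]. A polling order can produce the same effect. Put $h_k=\operatorname{sgn}\sin(2\pi k/d)$.

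**Proposition 3.** Every $d$-regular graph with $d\ge32$ has an order $(p_{ij})$ for which the matrix
$$
H_{ij}=\frac{h_{p_{ij}}}{4\sqrt d}\quad(j\in\mathbb N_i),\qquad H_{ij}=0\quad\text{otherwise}, \tag{11}
$$
satisfies $\|H\|\le1$. The rows of $H$ sum to zero, and this order has $\kappa\ge\sqrt d/(16\pi)$.

*Proof.* Let $n=\lfloor(d-1)/2\rfloor$, and choose $n$ disjoint pairs in each $\mathbb N_i$. For each such pair $(j,j')$, draw an independent uniform sign $\epsilon$. Set $S_{ij}=\epsilon$, $S_{ij'}=-\epsilon$ and
$$
v=(2d)^{-1/2}\big(2\mathbf e_i,\ \epsilon(\mathbf e_j-\mathbf e_{j'})\big)\in\mathbb R^{2N},
$$
where the $\mathbf e_i$ are coordinate vectors. The other entries of $S$ are zero. Then $|v|^2=3/d$ and
$$
\sum vv^\top=\begin{bmatrix}\frac{2n}dI&0\\0&\frac1{2d}\Lambda\end{bmatrix}+\frac1d\begin{bmatrix}0&S\\S^\top&0\end{bmatrix},
$$
where $\Lambda$ is the Laplacian of a fixed multigraph of degree at most $d$.

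The first matrix is deterministic and at most $I$, and the second has mean zero. Complete the first matrix to $I$ by adding deterministic vectors of squared length at most $3/d$. Lemma 3 gives signs with $1+\|S\|/d\le(1+\sqrt{3/d})^2$. Thus $\|S\|\le2\sqrt{3d}+3\le4\sqrt d$.

Each row of $S$, like each period of $(h_k)$, has $n$ entries $+1$ and $n$ entries $-1$. So there is an order with $S_{ij}=h_{p_{ij}}$. For every $i$,
$$
\sum_jH_{ij}\sin\frac{2\pi p_{ij}}d=\frac1{4\sqrt d}\sum_{k=0}^{d-1}\Big|\sin\frac{2\pi k}d\Big|\ge\frac1{4\sqrt d}\sum_{k=0}^{d-1}\sin^2\frac{2\pi k}d=\frac{\sqrt d}8. \tag{12}
$$
Applying the matrix in (7) to the all-ones vector gives the bound on $\kappa$. ∎

We call this the *sign-sorted order*, since each node polls the neighbors with positive gain before those with negative gain. Consider scalar subsystems whose controllers cancel the coupling:
$$
\dot x_i=-\sum_jH_{ij}x_j+u_i+w_i,\qquad u_i=-x_i+\sum_jH_{ij}x_j(t-\theta_{ij}(t)),\qquad z_i=x_i. \tag{13}
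$$

**Theorem 4.** There is an absolute constant $d_0$ such that, on every $d$-regular graph with $d\ge d_0$, the closed loop (13) with $H$ from (11) is

(i) exponentially stable under every order if $\tau<\pi/(2\sqrt d)$;

(ii) exponentially stable under the order of Theorem 2 if $\tau\le3/2$;

(iii) unstable under the sign-sorted order if $650/\sqrt d\le\tau\le1$.

*Proof.* Here $A_c=-I$, $\gamma_1=1$ and $\|M\|\le1$. Parts (i) and (ii) follow from Theorem 1, Proposition 1 and Theorem 2.

For (iii), let $w=0$ and seek a solution with $x_i=y$ for all $i$. The continuous coupling vanishes because the rows of $H$ sum to zero. Put $y_k=y(t_k)$, $\alpha=e^{-\Delta}$ and $\mu=d^2(1-\alpha)/(4\sqrt d)$. Integration over one sampling interval gives
$$
y_{k+1}=\alpha y_k+\frac{V_k}d,\qquad V_k=\frac\mu d\sum_{l=k-d+1}^kh_ly_l. \tag{14}
$$
For a real parameter $\nu$, consider also
$$
y_{k+1}=\alpha y_k+\frac{V_k}d,\qquad V_{k+1}=V_k+\frac\nu dh_{k+1}y_{k+1}. \tag{15}
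$$
Let $\Gamma(\nu)$ be the transition matrix of (15) from $k=0$ to $k=d$. Its determinant is $\alpha^d=e^{-\tau}$. Define the polynomial
$$
P(\zeta)=1-\zeta\operatorname{tr}\Gamma(\mu(1-\zeta))+e^{-\tau}\zeta^2. \tag{16}
$$

Suppose that $P$ has a real root $\zeta$ with $0<|\zeta|<1$, and put $\nu=\mu(1-\zeta)$. Then $1/\zeta$ is an eigenvalue of $\Gamma(\nu)$, so (15) has a nonzero solution with $(y_{k-d},V_{k-d})=\zeta(y_k,V_k)$. Summing its second equation over one period gives
$$
(1-\zeta)V_k=\frac\nu d\sum_{l=k-d+1}^kh_ly_l.
$$
This solution therefore satisfies (14) and grows exponentially. Since $P(0)=1$, it suffices to find a point of $[-1,1)$ at which $P$ is negative.

For bounded $\nu$, uniformly in $0<\tau\le1$, one step of (15) has the matrix $I+J_{h_{k+1}}/d+O(d^{-2})$, where
$$
J_h=\begin{bmatrix}-\tau&1\\h\nu&0\end{bmatrix}.
$$
Consequently,
$$
\Gamma(\nu)=e^{J_{-1}/2}e^{J_1/2}+O(1/d). \tag{17}
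$$

Take $\nu=16\pi^2+\tau^2/4<158.2$. The eigenvalues of $J_{-1}$ are $-\tau/2\pm4\pi\mathrm i$, so $e^{J_{-1}/2}=e^{-\tau/4}I$. The eigenvalues of $J_1$ are real, and the larger is at least $4\pi-\tau/2$. Hence $\operatorname{tr}\Gamma(\nu)\ge e^{2\pi-1/2}-O(1/d)>300$ for large $d$.

Also $\mu\ge\frac14\tau\sqrt d\,(1-\frac1{2d})\ge160$. Thus $\zeta=1-\nu/\mu$ lies in $(0.01,1)$, and $P(\zeta)<2-3<0$. ∎

**Remark 2.** The argument in [1] treats the stored values as free vectors and applies Lemma 1 to each link. Gains that it certifies are therefore certified for all orders at once. By Theorem 4(iii), no test with this property can certify (13) for any $\tau\in[650/\sqrt d,1]$. Theorems 1 and 2 certify every $\tau\le3/2$ after the lists are reordered.

Theorem 4 keeps the gains fixed. To show that redesign need not help, take a bipartite $d$-regular graph with $d\ge32$, and call its two sides sources and receivers. Let $H$ be the receiver-by-source part of (11), and fix $0<\beta\le1$. Each source $j$ has no control input, has $z_j=0$, and obeys
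$$
\dot x_{j1}=x_{j1}-x_{j2}+\beta w_{j1},\qquad \dot x_{j2}=4x_{j1}-3x_{j2}+w_{j2}. \tag{18}
$$
Each receiver $i$ obeys
$$
\dot x_{i1}=x_{i1}+x_{i2}+\sum_jH_{ij}x_{j2},\qquad \dot x_{i2}=u_i,\qquad z_i=x_{i2}. \tag{19}
$$

Call a controller *admissible* if each $u_i$ is a deterministic causal function of $x_i$ and of the samples polled by $i$, and if every $w\in\mathcal L_2$ produces, from zero initial conditions, a unique solution, with $x\in\mathcal L_2$. Such a controller may be dynamic, nonlinear and time-varying.

**Theorem 5.** Consider the plant (18)–(19) on a bipartite $d$-regular graph with $d\ge32$.

(i) There are fixed gains in (2) that give exponential stability and $\mathcal L_2$-gain at most $4\beta+8\kappa\tau$ under every order.

(ii) Under the sign-sorted order, the $\mathcal L_2$-gain $\gamma$ of every admissible controller satisfies
$$
\gamma\ge\Big(19+\frac{26}{\beta\tau\sqrt d}\Big)^{-1}. \tag{20}
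$$

*Proof.* The variable $\chi_i=x_{i1}+\sum_jH_{ij}x_{j1}$ satisfies
$$
\dot\chi_i=\chi_i+z_i+\beta\sum_jH_{ij}w_{j1}. \tag{21}
$$

(i) Take $u_i=-4x_{i1}-3x_{i2}-4\sum_jH_{ij}x_{j1}(t-\theta_{ij}(t))$. The closed loop is a cascade of blocks with characteristic polynomial $(s+1)^2$, so it is exponentially stable.

Stack the source variables $x_{j1},w_{j1},w_{j2}$ into $\xi,w^{(1)},w^{(2)}$. Then $\dot z=-4\chi-3z+4\mathcal E_H\dot\xi$. Together with (18) and (21), this gives
$$
z=\frac{4(s-1)\mathcal E_H\dot\xi-4\beta Hw^{(1)}}{(s+1)^2},\qquad \xi=\frac{\beta(s+3)w^{(1)}-w^{(2)}}{(s+1)^2}.
$$
Since $\omega^2(\omega^2+10)\le4(1+\omega^2)^2$ for real $\omega$, we have $\|\dot\xi\|\le2\|w\|$. The claimed bound follows.

(ii) We construct two disturbances that some receiver cannot distinguish. Fix $T>0$ and put $g(t)=e^t-1$, whose $\mathcal L_2$ norm on $[0,T]$ is at most $e^T/\sqrt2$. For a smooth $f$ with $f(0)=0$, the disturbance
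$$
w_{j1}=(\dot f-f)/\beta,\qquad w_{j2}=-4f
$$
produces $x_j=(f,0)$ on $[0,T]$. In both cases below, $w=0$ after time $T$.

**Case 1:** Use $f(t)=g(t)\sin(2\pi t/\tau)$ at every source. There are as many receivers as sources, and $\dot g-g=1$. Hence some receiver $i$ has
$$
\|z_i^{\rm I}\|\le\gamma\Big[\Big(\frac{2\pi}{\beta\tau}+4\Big)\frac{e^T}{\sqrt2}+\frac{\sqrt T}\beta\Big].
$$

**Case 2:** For this $i$, use $f(t)=g(t)\sin(2\pi p_{ij}/d)$ at each $j\in\mathbb N_i$, and $f=0$ at the other sources. Then
$$
\|z_i^{\rm II}\|\le\gamma\sqrt d\,\Big[\frac{4e^T}{\sqrt2}+\frac{\sqrt T}\beta\Big].
$$

Up to time $T$, receiver $i$ polls the same values in both cases, and its physical coupling is zero. Its state $x_i(T)$ is therefore the same in both. The zero row sums of $H$ and (12) give
$$
\chi_i^{\rm II}(T)-\chi_i^{\rm I}(T)\ge g(T)\sqrt d/8.
$$
After time $T$, we have $\dot\chi_i=\chi_i+z_i$ with $\chi_i\in\mathcal L_2$. Thus, in both cases,
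$$
|\chi_i(T)|=\Big|\int_T^\infty e^{T-t}z_i(t)\,dt\Big|\le\frac{\|z_i\|}{\sqrt2}.
$$
Combine the last four displays, divide by $e^T$, and let $T\to\infty$. The result is
$$
\frac{\sqrt d}8\le\frac\gamma2\Big(\frac{2\pi}{\beta\tau}+4+4\sqrt d\Big),
$$
which implies (20) for $d\ge32$. ∎

**Remark 3.** Theorems 4 and 5 are worst-case results, in which the bad order is matched to the signs of the coupling. The constants $C_0$ and $d_0$ supplied by the proofs are large. For moderate degrees, Proposition 2(i) is more useful when the graph admits slots of the form $p_{ij}\equiv a_i+b_j\pmod d$.

## IV. Numerical Examples

The first example concerns stability, and the second concerns the attainable $\mathcal L_2$-gain.

**Example 1.** Let $d$ be an odd prime. Take the complete bipartite graph with $N=2d$ nodes, and label each side by the residues modulo $d$. Consider (13) with
$$
H_{ij}=\frac1{\sqrt d}\Big(\frac{j-i}d\Big)
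$$
on the edges, where the bracket is the Legendre symbol. The evaluation of quadratic Gauss sums gives $\|H\|=1$.

For the order $p_{ij}\equiv j-i\pmod d$, Proposition 2(i) gives $\kappa\le\frac12+\frac1{\sqrt3}<1.078$. By Theorem 1, the closed loop is exponentially stable for all $\tau\le0.927$, whatever the value of $d$.

Alternatively, let each node poll its neighbor with zero gain first, then those with positive gain, and then those with negative gain. Equations (14)–(17) apply with $\mu=d^{3/2}(1-\alpha)$. For $d=101$ and $\Delta=0.009$, so that $\tau=0.909$, evaluating the product of $2\times2$ matrices gives
$$
\mu\approx9.09,\qquad \operatorname{tr}\Gamma(2\mu)\approx-2.85,\qquad P(-1)\approx-1.45.
$$
The same 202 subsystems, with the same gains and bandwidth, are thus stable under the first order and unstable under the second.

If $\tau=8/\sqrt d$ and $d\to\infty$, then (17) gives $P(-1)\to2+2\cosh2\cos2\approx-1.13$. For all large primes, the second order is therefore already unstable at $\tau=8/\sqrt d$.

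**Example 2.** Consider (18)–(19) with $\beta=1/200$, and prescribe the $\mathcal L_2$-gain level $0.04$. Let $d$ be large enough that the order of Theorem 2 has $\kappa\le1$. Under that order, static gains meet the level for every $\tau\le1/400$.

Under the sign-sorted order, every admissible controller has gain at least $0.05$ once $\tau\ge5200/\sqrt d$. That order therefore requires a polling rate higher by a factor of order $\sqrt d$.

## V. Conclusions

This paper has treated the polling order in Round-Robin distributed control as a design variable. On every regular graph of large degree $d$, the best order has polling constant $2/\pi+o(1)$ and the worst has $\Theta(\sqrt d)$. The gap appears in the stability of a fixed closed loop and, on bipartite regular graphs, in the sampling period at which any admissible controller can meet a prescribed $\mathcal L_2$-gain.

On irregular graphs, the optimal limit is attained here with idle slots. Without them we have proved only the bound $O(\log d)$, and it remains open whether a constant is possible.
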